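# A Short Convergence Proof for an Adaptive Identifier of Nonlinear Time-delay Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the theorem of Furtat and Orlov (2020) on output-based adaptive identification of nonlinear time-delay systems. The hypotheses are bounded trajectories, a periodic and persistently exciting input, a matching condition, and their matrix conditions with misprints corrected. If the output nonlinearity is discontinuous, a no-chattering condition is required as well, and a relay example shows that it cannot be omitted. The proof integrates the output error equation over a short time step and applies the triangle inequality. It needs no invariance principle, removes the identifiability and observability assumptions, and gives exponential convergence. Unknown delays from a known finite set are also covered.

*Keywords:* adaptive identification, nonlinear system, delays, persistent excitation, LMI.

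## 1. Introduction

This paper concerns the convergence of on-line parameter estimates for plants with time-delays. Adaptive identifiers for linear delay systems were developed in Orlov et al. (2003). Furtat and Orlov (2020), cited below as [FO], treated single-input single-output plants with Lipschitz and non-Lipschitz nonlinearities. Their main result, Theorem 1, derives convergence of the state and parameter errors from a linear matrix inequality (LMI). Stability is obtained from a Lyapunov–Krasovskii functional. Convergence is then deduced from an infinite-dimensional invariance principle for periodic systems, together with postulated identifiability and observability.

For delay-free plants, several other routes are known. One uses uniform complete observability, with lemmas on output injection and on filtering of exciting signals (Anderson, 1977; Sastry and Bodson, 1989). Another constructs a strict Lyapunov function (Rueda-Escobedo and Moreno, 2021). A third applies Barbalat's lemma to the state error and again to its derivative, and then invokes excitation (Cho and Rajamani, 1997; Besançon, 2000). The second application needs uniform continuity, which excludes inputs with jumps such as the one simulated in [FO]. A related convergence theorem for delayed neural fields, with continuous inputs, is due to Brivadis et al. (2023).

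However, none of these tools is needed here. The contributions are:

1. a direct proof that the functional of [FO] contracts on every time window of a fixed length, under the hypotheses listed in the abstract;
2. exponential convergence under the same hypotheses, without Assumptions 4 and 5 of [FO];
3. an example showing that a discontinuous output nonlinearity has to be restricted.

The ingredients have earlier sources. The functional and its derivative come from [FO]. Freezing the parameter error on a window and comparing it with the dissipated energy is how Narendra and Annaswamy (1989, Theorem 2.16) treat the static error model; see also Jenkins et al. (2018). The role of short-time integrals of the regressor goes back to Morgan and Narendra (1977) and Yuan and Wonham (1977). Inequality (10) below is an elementary form of the filtering lemma mentioned above. The simplification is to combine these ideas in the single identity (12), which handles delays, nonlinearities and jumps together.

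Section 2 states the problem. Sections 3 and 4 treat known and unknown delays. Section 5 contains the example, which the proofs do not use, and Section 6 concludes.

*Notations.* The Euclidean norm is $|\cdot|$, and ${\rm T}$ denotes transposition. The symbols $col$ and $diag$ form block columns and block diagonal matrices. Matrix inequalities refer to symmetric matrices. Differential relations hold almost everywhere.

## 2. Problem Formulation

The plant is

$$
\begin{aligned}
\dot x(t)&=\sum_{i=0}^k\big[A_ix(t-\tau_i)+D_i\varphi(x(t-\tau_i))+G_i\psi(y(t-\tau_i))+B_iu(t-\tau_i)\big],\\
y(t)&=Cx(t),
\end{aligned}\tag{1}
$$

where $x\in\mathbb R^n$, $u,y\in\mathbb R$ and $0=\tau_0<\dots<\tau_k$. The map $\varphi$ is globally Lipschitz with constant $L$. The map $\psi$ and the input $u$ are piecewise continuous, and hence bounded on bounded sets. Initial functions are continuous. As in [FO], the plant is taken to be well posed. One of its trajectories is fixed throughout.

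Let the regressor $\Phi(t)$ be the column formed by the four groups

$$
x(t-\tau_i),\quad \varphi(x(t-\tau_i)),\quad \psi(y(t-\tau_i)),\quad u(t-\tau_i),\qquad i=0,\dots,k.
$$

Then (1) reads $\dot x=M\Phi$ with $M=[A_0\dots A_k\;D_0\dots D_k\;G_0\dots G_k\;B_0\dots B_k]$. The first three assumptions of [FO] are as follows.

**Assumption 1.** Bounded inputs produce bounded solutions of (1).

**Assumption 2.** The input is bounded and periodic. Along every trajectory there are $T,\alpha>0$, which may depend on the trajectory, such that
$$\int_t^{t+T}\Phi(s)\Phi(s)^{\rm T}ds\ge\alpha I\qquad\text{for all }t\ge0.$$

**Assumption 3.** $M=M^0+T_0\kappa^{\rm T}$, where $M^0$ and $T_0\in\mathbb R^n$ are known, $CT_0\ne0$, and the vector $\kappa$ is unknown.

Piecewise continuity on the half-line has to be understood uniformly in time. A weak form of this suffices. Call a bounded signal $w$ *continuous in the mean* (in the sense of Stepanov) if

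$$
\lim_{r\downarrow0}\ \sup_t\int_t^{t+1}|w(s+r)-w(s)|^2ds=0.\tag{2}
$$

This holds in each of the following cases.

- **(a)** $w$ is uniformly continuous.
- **(b)** $w$ is periodic, since translation is continuous in $L^2$.
- **(c)** $w$ has at most $N$ break points per unit interval and a common modulus of continuity $\omega$ between them. For $r\le1$ the integral is then at most $\omega(r)^2+8Nr\sup|w|^2$.

**No-chattering condition (NC).** The signal $\psi(y(t))$ is continuous in the mean.

By Assumption 1, $\Phi$ and $\dot x$ are bounded, so $x$ and $\varphi(x)$ fall under (a). The input falls under (b). Hence (NC) makes all of $\Phi$ continuous in the mean.

*For continuous $\psi$, condition (NC) holds automatically*, by (a). It also holds for a relay that switches at a bounded rate, and whenever $y$ is periodic. In particular, it holds in both standard settings for the invariance argument of [FO]: a periodic plant trajectory, or a right-hand side that is continuous in the state.

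Let $\hat x$ and $\hat\kappa$ be the estimates, and put $\varepsilon=x-\hat x$, $\theta=\kappa-\hat\kappa$ and $e=C\varepsilon$. The objective is

$$
\lim_{t\to\infty}\varepsilon(t)=0,\qquad \lim_{t\to\infty}\theta(t)=0.\tag{3}
$$

## 3. Identifier convergence under *a priori* known delay values

Let $\hat\Phi$ be $\Phi$ with $\hat x$ in place of $x$ in the first two groups. The identifier is

$$
\dot{\hat x}=(M^0+T_0\hat\kappa^{\rm T})\hat\Phi+\sum_{i=0}^kY_i\varepsilon(t-\tau_i),\qquad
\dot{\hat\kappa}=\Gamma\hat\Phi e,\tag{4}
$$

with constant matrices $Y_i$ and $\Gamma>0$. Gains of the form $Y_i=K_iC$ use only the measured output, but the proof allows any $Y_i$. Put

$$
\begin{aligned}
\chi_1&=col\{\varepsilon(t-\tau_i)\}_{i=0}^k,\qquad
\chi_2=col\{\varphi(x(t-\tau_i))-\varphi(\hat x(t-\tau_i))\}_{i=0}^k,\\
\chi&=col\{\chi_1,\chi_2\},\qquad
H=[A_0-Y_0\ \dots\ A_k-Y_k\ \ D_0\ \dots\ D_k].
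\end{aligned}
$$

Then $\Phi-\hat\Phi=col\{\chi,0\}$, and subtracting (4) from (1) gives

$$
\dot\varepsilon=H\chi+T_0\theta^{\rm T}\hat\Phi,\qquad \dot\theta=-\Gamma\hat\Phi e.\tag{5}
$$

The signs in (4) are chosen so that (5) is the error system (6), (7) of [FO]. With $J=[I\ 0\ \dots\ 0]$, so that $\varepsilon=J\chi$, define

$$
\Psi=J^{\rm T}PH+H^{\rm T}PJ+diag\Big\{L^2I+\sum_{i=0}^kS_i,\ L^2I-S_1,\ \dots,\ L^2I-S_k,\ -I\Big\}.\tag{6}
$$

This is the matrix of [FO] with its misprints corrected; see Remark 2.

**Theorem 1.** *Let the delays be known and let Assumptions 1–3 hold. If $\psi$ is discontinuous, let (NC) hold as well. Suppose that there are $P>0$ and $S_i>0$, $i=0,\dots,k$, with*

$$
\Psi<0,\qquad PT_0=C^{\rm T}.\tag{7}
$$

*Then the error system (5) is asymptotically stable, and (3) holds for all initial estimates. The convergence is exponential, at a rate that depends on the plant trajectory and on a bound for the initial errors.*

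**Proof.** The first step bounds the errors, and the second shows that they contract.

### 3.1 Stability analysis

Take

$$
V=\varepsilon^{\rm T}P\varepsilon+\theta^{\rm T}\Gamma^{-1}\theta+\sum_{i=1}^k\int_{t-\tau_i}^t\varepsilon(s)^{\rm T}S_i\varepsilon(s)\,ds.\tag{8}
$$

Since $\varepsilon^{\rm T}PT_0=e$, the two terms of $\dot V$ that contain $\theta$ cancel. The Lipschitz bound $|\chi_2|\le L|\chi_1|$ and $\Psi<0$ then give, for some $\mu>0$,

$$
\dot V=\chi^{\rm T}\Psi\chi-\varepsilon^{\rm T}S_0\varepsilon-\big(L^2|\chi_1|^2-|\chi_2|^2\big)\le-\mu|\chi|^2.\tag{9}
$$

Thus (5) is stable, its solutions exist for all $t\ge0$, and $\varepsilon$, $\theta$ and $\hat\Phi$ are bounded.

### 3.2 Exponential convergence analysis

Enlarge $T$, if necessary, so that $T\ge\tau_k$. Write $\|\cdot\|$ for the norm of $L^2(t,t+T)$, and let
$$\Phi_h(s)=\frac1h\int_s^{s+h}\Phi(r)\,dr.$$
We have $\|\Phi_h-\Phi\|\le\sup_{0\le r\le h}\|\Phi(\cdot+r)-\Phi\|$. By (2), we can therefore fix $h\in(0,1]$ with $\|\Phi_h-\Phi\|\le\sqrt\alpha/2$ for all $t\ge0$. Assumption 2 and the triangle inequality give

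$$
\|v^{\rm T}\Phi_h\|\ge\tfrac12\sqrt\alpha\,|v|\qquad\text{for every constant vector }v.\tag{10}
$$

Below, the constants in $O(\cdot)$ depend only on the design data, the plant trajectory and a bound for the initial errors. They do not depend on time. By (5), the bounds of Section 3.1 and $|\Phi-\hat\Phi|=|\chi|$,

$$
\dot\theta=O(|\chi|),\qquad \dot e=CT_0\,\theta^{\rm T}\Phi+O(|\chi|).\tag{11}
$$

Fix $t\ge0$, and put $t'=t+T+1$ and $E^2=\int_t^{t'}|\chi|^2ds$. By Cauchy–Schwarz, the first relation in (11) gives $\theta(s)=\theta(t)+O(E)$ on $[t,t']$. Integrating the second over $[s,s+h]$ then gives

$$
h\,CT_0\;\theta(t)^{\rm T}\Phi_h(s)=e(s+h)-e(s)+O(E),\qquad t\le s\le t+T.\tag{12}
$$

Take the norm $\|\cdot\|$ of both sides. The right side is $O(E)$, because $|e|\le|C||\chi|$. The left side is at least $\frac12h|CT_0|\sqrt\alpha\,|\theta(t)|$, by (10). Hence $\theta(t)=O(E)$, and so $\theta=O(E)$ on all of $[t,t']$.

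Since $T\ge\tau_k$, each term of (8) now has integral $O(E^2)$ over $[t'-1,t']$. Using (9) twice, we obtain a constant $K$, independent of $t$, such that

$$
V(t')\le\int_{t'-1}^{t'}V(s)\,ds\le K\mu E^2\le K\big[V(t)-V(t')\big].
$$

Therefore

$$
V(t+T+1)\le\frac K{K+1}\,V(t)\qquad\text{for all }t\ge0.\tag{13}
$$

So $V$, $\varepsilon$ and $\theta$ tend to zero exponentially. ∎

**Remark 1.** Without (NC), Section 3.1 still gives stability. It also gives $\varepsilon\to0$, because $\varepsilon$ is square integrable with a bounded derivative. Moreover, (13) holds on every window on which (10) holds, and $V$ never increases. Thus (3) follows as soon as (10) holds, with one $h$, for an unbounded set of $t$.

**Remark 2.** Apart from typographical slips in the block layout, the matrix printed in [FO] differs from (6) in two places. Its first diagonal block has $-Y_0$ instead of $-PY_0-Y_0^{\rm T}P$, and its delayed diagonal blocks have an extra $-Y_i$. Neither printed term arises from differentiating (8), and the printed inequality does not imply convergence. For instance, take $n=1$, $k=0$, $A_0=-1$, $D_0=G_0=0$, $C=L=S_0=1$, $Y_0=-2$, $P=10$ and $T_0=0.1$. The printed matrix is $diag\{-16,-1\}$. However, (5) gives $\dot V=20\varepsilon^2\ge0$ for every regressor, so no nonzero solution tends to zero.

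## 4. Case of unknown time-delays

Suppose, as in [FO], that the unknown delays belong to a known set $0=\hat\tau_0<\dots<\hat\tau_{\bar k}$. Put $(\bar A_j,\bar D_j,\bar G_j,\bar B_j)=(A_i,D_i,G_i,B_i)$ if $\hat\tau_j=\tau_i$. If $\hat\tau_j$ is not a plant delay, let these four matrices be zero. Call (1), written with these delays and matrices, the *extended model*.

**Theorem 2.** *Let the extended model satisfy Assumptions 1–3 and (7), and also (NC) if $\psi$ is discontinuous. Then its identifier (4) achieves (3) exponentially. The delays that act in the plant are those $\hat\tau_j$ for which at least one of the four estimated matrices has a nonzero limit.*

**Proof.** The extended model has the form (1) with known delays, so Theorem 1 applies. The estimated matrices converge to $\bar A_j,\bar D_j,\bar G_j,\bar B_j$. ∎

## 5. Example

For externally prescribed regressors, it is known that excitation alone does not ensure convergence of a dynamic error model. See Narendra and Annaswamy (1989) and the discussion in Mejia Uzeda and Broucke (2025). The following example shows that a plant of the form (1) can generate such a regressor by itself. Hence (NC) cannot be deleted from Theorem 1, even if the two further assumptions of [FO] are restored.

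**Proposition 1.** *There is a well-posed plant (1), with $k=0$ and a relay $\psi$, that has the following properties.*

- *It satisfies (7) and Assumptions 1–3, with trajectory-dependent excitation constants.*
- *It satisfies Assumptions 4 and 5 of [FO]: the output under an exciting input determines $\kappa$, and solutions with equal outputs approach each other.*
- *Along one of its trajectories, (5) is not asymptotically stable.*

**Proof.** *The plant.* Let $\sigma$ be $4\pi$-periodic, equal to $1$ on $[0,2\pi)$ and to $0$ on $[2\pi,4\pi)$. Put

$$
z=\sigma(1-\cos t),\qquad u=\sigma+2\dot z,\qquad g(a)=\delta\big(100a+a^5\sin(1/a)\big),\quad g(0)=0.
$$

Then $\ddot z+2\dot z+z=u$, and $g$ is twice continuously differentiable. Consider

$$
\dot x_1=x_2,\qquad \dot x_2=-x_1-2x_2+u,\qquad \dot x_3=-x_3+\varphi(x),\qquad y=x_3.\tag{14}
$$

Here $\varphi(x)=g(x_1)+g'(x_1)x_2$, with $x_1$ and $x_2$ first clipped to $[-3,3]$. Choose $\delta>0$ so small that $L=1/2$ is a Lipschitz constant. Let $\psi(y)=1$ for $y\ge0$ and $\psi(y)=-1$ otherwise. Its true coefficient $G_0$ is zero.

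The coefficients of the third equation are the unknowns, so Assumption 3 holds with $T_0=C^{\rm T}=D_0=col\{0,0,1\}$. Take $\Gamma=I$, $Y_0=0$ and $S_0=I/2$, and solve $A_0^{\rm T}P+PA_0=-2I$. Then $PT_0=C^{\rm T}$ and

$$
\Psi=\begin{bmatrix}-\frac54I&C^{\rm T}\\ C&-1\end{bmatrix}<0.
$$

Everything below also holds for $Y_0=\gamma I$ with small $|\gamma|$, so the example does not depend on the correction in Remark 2.

*The assumptions.* System (14) is a cascade of stable linear systems with a bounded Lipschitz link. Hence Assumption 1 holds, and any two solutions with the same input approach each other. In particular, all solutions approach the periodic one, $col\{z,\dot z,g(z)\}$.

Along the periodic solution, the five signals $x_1,x_2,x_3,\varphi,u$ are linearly independent on $[0,2\pi)$. Indeed, there they span the same space as $1,z,g(z)$, which are even about $\pi$, together with $\dot z,g'(z)\dot z$, which are odd. Each of these two groups is independent, because $g$ is not affine on $[0,2]$.

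On $[2\pi,4\pi)$ all five signals vanish, while $\psi^2=1$. So the $L^2$ norm, over a period, of a combination of the six signals bounds first the coefficient of $\psi$ and then the other five coefficients. The bound is uniform over all $\pm1$-valued relay signals. It therefore persists on all late periods of any trajectory. Enlarging $T$ to absorb the transient gives Assumption 2.

Finally, suppose that $\kappa$ and $\kappa'$ produce the same output. The first two equations of (14) contain no unknowns, so the two regressors approach each other. Subtracting the third equations gives $(\kappa-\kappa')^{\rm T}\Phi\to0$, and Assumption 2 forces $\kappa=\kappa'$.

*A chattering trajectory.* Substitution shows that

$$
x_1=z+e^{-t},\qquad x_2=\dot z-e^{-t},\qquad
y=g(x_1)-100\delta e^{-t}=\delta\big(100z+x_1^5\sin(1/x_1)\big)
$$

solves (14) for $t\ge0$, with no clipping. This $y$ is piecewise analytic, so $\psi(y(t))$ has finitely many jumps on each bounded interval. There are three kinds of instants.

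- Where $\sigma=0$, we have $\psi(y)=\operatorname{sign}\sin e^t$ almost everywhere. By alternation, its integral over any interval $[a,b]$ is $O(e^{-a})$.
- Where $\sigma=1$ and $z\ge e^{-t}$, we have $|x_1^5\sin(1/x_1)|\le x_1^4\le27x_1\le54z$. Hence $\psi(y)=1$.
- The remaining instants after time $t$ have total measure $O(e^{-t/2})$.

With $v=col\{0,2,0,0,1,-1\}$, it follows that

$$
v^{\rm T}\Phi=\psi(y)-\sigma-2e^{-t},\qquad W(t):=\int_t^\infty v^{\rm T}\Phi\,ds=O(e^{-t/2}).
$$

*Failure of convergence.* Start (5) at time $t_0$ with $\varepsilon(t_0)=0$ and $\theta(t_0)=\rho v$, where $0<\rho\le1$. The first two components of $\varepsilon$ stay zero, so $v^{\rm T}\hat\Phi=v^{\rm T}\Phi$ and $v^{\rm T}\dot\theta=e\dot W$. By (9) and (5), $e$ and $\dot e$ are $O(\rho)$, uniformly in $t_0$. Integration by parts gives, for all $t\ge t_0$,

$$
v^{\rm T}\theta(t)=6\rho+e(t)W(t)-\int_{t_0}^t\dot e\,W\,ds=6\rho+O(\rho\,e^{-t_0/2}).
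$$

Take $t_0$ to be a large multiple of $4\pi$ and use it as the time origin. Then $v^{\rm T}\theta(t)\ge3\rho$ for all later $t$, however small $\rho$ is. ∎

## 6. Conclusions

Convergence of the identifier of [FO] follows from the dissipation inequality (9) and the finite-difference identity (12). The argument needs bounded trajectories, persistent excitation, matching and the corrected conditions (7). For a discontinuous output nonlinearity it also needs the no-chattering condition, which cannot be omitted. Under these hypotheses the state and parameter errors decay exponentially, both for known delays and for delays from a known finite set. No separate identifiability or observability assumption is required.
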